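# A Short Convergence Proof for the Degenerate Variable Metric Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lorenz, Marquardt and Naldi proved weak convergence of the proximal point algorithm with varying positive semi-definite preconditioners. We give a short, self-contained proof of their theorem. After the semi-norms are multiplied by explicit scalars, the distance from the iterates to each zero decreases. One inequality then identifies every weak cluster point as the unique minimizer of the limiting distance. No factorization of the preconditioners and no resolvent for their limit is needed. The proof also gives more: the limit need not be admissible, and the variation of the preconditioners need only be controlled from one side.

**Keywords.** Preconditioned proximal point algorithm, degenerate preconditioners, variable metric, Fejér monotonicity, weak convergence

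**AMS classification.** 47H05, 65K05, 90C25

## 1. Introduction

Several splitting methods, among them the Douglas-Rachford (DR) method, are proximal point iterations whose preconditioner has a kernel [2]. Tuning the stepsizes during a run changes this preconditioner and may also move its kernel. Lorenz, Marquardt and Naldi [1] proved a convergence theorem for this situation. The aim of this paper is to obtain their theorem by a simpler argument.

Let $\mathcal H$ be a real Hilbert space and let $T:\mathcal H\rightrightarrows\mathcal H$ have graph $\mathcal G[T]$. We look for a point of $\operatorname{zer}T=\{z: 0\in Tz\}$, using the following class of preconditioners from [2].

**Definition 1.1** (Admissible preconditioner). Let $\mathcal M$ be a bounded, self-adjoint, positive semi-definite linear operator on $\mathcal H$. We call $\mathcal M$ *admissible* for $T$ if, for every $x\in\mathcal H$, exactly one $y\in\mathcal H$ satisfies $\mathcal M(x-y)\in Ty$. This point is denoted by $J_T^{\mathcal M}x=(\mathcal M+T)^{-1}\mathcal Mx$.

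Taking $y=x$ shows that $\operatorname{Fix}J_T^{\mathcal M}=\operatorname{zer}T$. For admissible preconditioners $(\mathcal M_k)_{k\in\mathbb N}$, the degenerate variable metric proximal point algorithm is

$$u^0\in\mathcal H,\qquad u^{k+1}=J_T^{\mathcal M_k}u^k. \tag{1}$$

In [1] it is assumed that $\operatorname{zer}T\ne\emptyset$, that all $(\mathcal M_k+T)^{-1}$ are $L$-Lipschitz, and that

$$\mathcal M_k\to\mathcal M\ \text{ with $\mathcal M$ admissible},\qquad \sum_{k\in\mathbb N}\|\mathcal M_{k+1}-\mathcal M_k\|<\infty. \tag{2}$$

The main theorem [1, Theorem 2.6] states that $(u^k)$ converges weakly to a zero of $T$, provided that each $\mathcal M_k^{-1}T$ is $\mathcal M_k$-monotone (Definition 2.1 below) and all weak cluster points lie in $\operatorname{Fix}J_T^{\mathcal M}$. For maximal monotone $T$, both provisos can be dropped [1, Corollary 2.7].

### 1.1. Related works

The classical analysis of the proximal point algorithm [3] combines Fejér monotonicity with an argument of Opial [4]. Combettes and Vũ [5] developed this method for uniformly positive definite variable metrics. Bredies, Chenchene, Lorenz and Naldi [2] adapted it to one fixed semi-definite preconditioner. The proof in [1] joins these two lines, and it is the only earlier proof of the full statement that we know.

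Later works address other settings. Xue and Zhang [6] and Alcantara [7] weaken the assumptions for a fixed preconditioner. Li, Rockafellar and Sun [8] allow varying semi-definite metrics in finite dimensions, with a common kernel. Atenas, Bauschke, Dao and Tam [9] treat variable stepsizes in splitting methods by relocating fixed points.

Our proof also belongs to the Fejér-Opial family, and its ingredients have precedents. The two one-step estimates behind Lemma 2.2 are those of [1, 2]. Products like our weights are the usual device for proving the Robbins-Siegmund lemma [10], and they are applied to metrics in [5, proof of Lemma 2.3]. Describing a weak limit as a minimizer is the asymptotic center technique of Edelstein [11]; see also [12, Section 4.2]. For a fixed preconditioner, [7, Lemma 2.6] notes that a Lipschitz estimate separates zeros without admissibility.

### 1.2. Paper organization and contribution

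Section 2 proves both results of [1] stated above. The contribution is a shorter route, which differs from that of [1] in three places.

- In [1] the preconditioners are factorized through auxiliary Hilbert spaces. We only expand a square.
- In [1] the distances obey a perturbed recursion, which is handled by a quoted convergence lemma. We put the perturbation into the semi-norms, so that the distances decrease.
- In [1] uniqueness of the cluster point takes three stages. An auxiliary inner product is shown to converge, its limits along two subsequences are compared in the semi-norm of $\mathcal M$, and $J_T^{\mathcal M}$ is used to remove the kernel. We replace all three by one inequality along one subsequence, in which $\mathcal M$ does not occur.

Section 2 uses only the elementary properties of weak convergence in Hilbert space. Section 3 discusses which preconditioners are covered beyond (2).

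## 2. Convergence of the degenerate variable metric proximal point algorithm

For a bounded, self-adjoint, positive semi-definite $\mathcal M$ we write $\langle x,y\rangle_{\mathcal M}=\langle \mathcal Mx,y\rangle$ and $\|x\|_{\mathcal M}^2=\langle x,x\rangle_{\mathcal M}$. The relation $\mathcal M\preceq\mathcal N$ means that $\mathcal N-\mathcal M$ is positive semi-definite, and $\mathbb I$ is the identity. A weak cluster point is the weak limit of a subsequence.

**Definition 2.1** ($\mathcal M$-monotonicity). The operator $\mathcal M^{-1}T$ is *$\mathcal M$-monotone* if $\langle v-v',y-y'\rangle_{\mathcal M}\ge0$ whenever $\mathcal Mv\in Ty$ and $\mathcal Mv'\in Ty'$.

Throughout this section we assume the following.

**(A1)** We have $\operatorname{zer}T\neq\emptyset$, every $\mathcal M_k$ is admissible for $T$, and every $(\mathcal M_k+T)^{-1}$ is $L$-Lipschitz, where $L>0$.

**(A2)** The sequence $(\mathcal M_kx)$ converges strongly for each $x\in\mathcal H$, and $\mathcal M_{k+1}\preceq\mathcal M_k+\delta_k\mathbb I$ for summable numbers $\delta_k\ge0$.

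Condition (2) implies (A2) with $\delta_k=\|\mathcal M_{k+1}-\mathcal M_k\|$, and it gives $\operatorname{Fix}J_T^{\mathcal M}=\operatorname{zer}T$. Hence Theorem 2.3 and Corollary 2.4 below contain [1, Theorem 2.6 and Corollary 2.7].

By (A2) there is $\mu>0$ with $\mathcal M_k\preceq\mu\mathbb I$ for all $k$. Expanding squares gives, for all $x,y,z\in\mathcal H$,

$$\|x-z\|_{\mathcal M_k}^2=\|x-y\|_{\mathcal M_k}^2+\|y-z\|_{\mathcal M_k}^2+2\langle x-y,y-z\rangle_{\mathcal M_k}, \tag{3}$$

$$0\le\|x-\mu^{-1}\mathcal M_kx\|_{\mathcal M_k}^2\le\|x\|_{\mathcal M_k}^2-\mu^{-1}\|\mathcal M_kx\|^2. \tag{4}$$

Put $C=\mu L^2$ and define the weights

$$\theta_k=\prod_{j\ge k}(1+C\delta_j).$$

Since $(\delta_j)$ is summable, $1\le\theta_k\le\theta_0<\infty$.

**Lemma 2.2.** *Let $\mathcal M_k^{-1}T$ be $\mathcal M_k$-monotone. For $x\in\mathcal H$, $y=J_T^{\mathcal M_k}x$ and $z\in\operatorname{zer}T$,*

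$$\|y-z\|^2\le C\|x-z\|_{\mathcal M_k}^2, \tag{5}$$

$$\theta_{k+1}\|y-z\|_{\mathcal M_{k+1}}^2\le\theta_k\|x-z\|_{\mathcal M_k}^2-\|x-y\|_{\mathcal M_k}^2. \tag{6}$$

*Proof.* Since $z=J_T^{\mathcal M_k}z$, the Lipschitz assumption gives $\|y-z\|\le L\|\mathcal M_k(x-z)\|$, and (5) follows from (4). Since $\mathcal M_k(x-y)\in Ty$ and $0\in Tz$, the last term of (3) is nonnegative. Together with (A2) and (5), this yields

$$\|y-z\|_{\mathcal M_{k+1}}^2\le\|y-z\|_{\mathcal M_k}^2+\delta_k\|y-z\|^2\le(1+C\delta_k)\|x-z\|_{\mathcal M_k}^2-\|x-y\|_{\mathcal M_k}^2.$$

Multiplication by $\theta_{k+1}\ge1$ gives (6). ∎

For the iterates (1) and $z\in\operatorname{zer}T$, set

$$f_k(z)=\theta_k\|u^k-z\|_{\mathcal M_k}^2 .$$

**Theorem 2.3.** *Assume (A1) and (A2), and let every $\mathcal M_k^{-1}T$ be $\mathcal M_k$-monotone. If all weak cluster points of the sequence (1) lie in $\operatorname{zer}T$, then it converges weakly to a zero of $T$.*

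*Proof.* Let $z\in\operatorname{zer}T$. By (6), $f_k(z)$ decreases to a limit $f(z)\ge0$. By (5), $\|u^{k+1}-z\|^2\le Cf_k(z)\le Cf_0(z)$, so $(u^k)$ is bounded.

Let $p$ be a weak cluster point. It is a zero, so (5) applies with $x=y=p$ and gives $\|p-z\|^2\le C\|p-z\|^2_{\mathcal M_k}$. Hence (3), with $x=u^k$ and $y=p$ and multiplied by $\theta_k\ge1$, yields

$$f_k(z)\ge f_k(p)+C^{-1}\|p-z\|^2+2\theta_k\langle u^k-p,\mathcal M_k(p-z)\rangle .$$

Along a subsequence converging weakly to $p$, the last term tends to zero, because $(\theta_k)$ is bounded and $\mathcal M_k(p-z)$ converges strongly. Therefore

$$f(z)\ge f(p)+C^{-1}\|p-z\|^2\qquad\text{for all }z\in\operatorname{zer}T.$$

So $p$ is the unique minimizer of $f$ on $\operatorname{zer}T$. The bounded sequence $(u^k)$ thus has exactly one weak cluster point, and it converges weakly to that point. ∎

**Corollary 2.4.** *Assume (A1) and (A2), and let $T$ be maximal monotone. Then the sequence (1) converges weakly to a zero of $T$.*

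*Proof.* Since $T$ is monotone, every $\mathcal M_k^{-1}T$ is $\mathcal M_k$-monotone. Fix $z\in\operatorname{zer}T$ and let $v^k=\mathcal M_k(u^k-u^{k+1})\in Tu^{k+1}$. By (4) and (6),

$$\mu^{-1}\|v^k\|^2\le\|u^k-u^{k+1}\|^2_{\mathcal M_k}\le f_k(z)-f_{k+1}(z).$$

The right-hand side telescopes and $f_k(z)\ge0$, so $v^k\to0$. If $u^{k_i+1}\rightharpoonup p$, then for every $(a,b)\in\mathcal G[T]$,

$$0\le\langle a-u^{k_i+1},\,b-v^{k_i}\rangle\to\langle a-p,\,b\rangle .$$

Maximality gives $0\in Tp$, and Theorem 2.3 applies. ∎

## 3. The assumption on the varying preconditioners

The proofs are now complete. The following remarks explain the scope of (A2).

**Remark 3.1** (Moving kernels). For the DR method with stepsizes $t_k>0$, the preconditioners in [1] are

$$\mathcal M_k=\begin{bmatrix}t_k^{-1}\mathbb I&-\mathbb I\\-\mathbb I&t_k\mathbb I\end{bmatrix},\qquad\text{so that}\qquad \|(x,y)\|_{\mathcal M_k}^2=t_k^{-1}\|x-t_ky\|^2 .$$

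They satisfy (A2) if $t_k\to t>0$ and $\sum_k|t_{k+1}-t_k|<\infty$. If $t_{k+1}\ne t_k$ and $y\neq0$, then $(t_ky,y)$ lies in the kernel of $\mathcal M_k$ but not in that of $\mathcal M_{k+1}$. No positive weights can then make the semi-norms themselves decrease. Inequality (6) nevertheless holds because a resolvent step is taken before the semi-norm changes.

**Remark 3.2** (Pointwise convergence is automatic). The first half of (A2) follows from the second by the classical argument for monotone operator sequences (cf. [5, Lemma 2.3]). Indeed, the operators $\mathcal N_k=\mathcal M_k+\sum_{j\ge k}\delta_j\mathbb I$ satisfy $0\preceq\mathcal N_{k+1}\preceq\mathcal N_k\preceq\nu\mathbb I$ for some $\nu>0$. For $m\le n$, the computation (4) applied to $\mathcal N_m-\mathcal N_n$ gives

$$\|\mathcal N_mx-\mathcal N_nx\|^2\le\nu\big(\|x\|_{\mathcal N_m}^2-\|x\|_{\mathcal N_n}^2\big).$$

The numbers $\|x\|^2_{\mathcal N_k}$ decrease to a limit. Hence $(\mathcal N_kx)$ is a Cauchy sequence, and so is $(\mathcal M_kx)$. All of (2) can therefore be replaced by the single condition $\mathcal M_{k+1}\preceq\mathcal M_k+\delta_k\mathbb I$ with summable $\delta_k\ge0$.

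**Remark 3.3** (The condition is strictly weaker than (2)). Let $\mathcal H=\ell^2\times\ell^2$ and $T(x,y)=Ax\times\{y\}$, where $A$ is maximal monotone on $\ell^2$ and has a zero. Let $P_k$ be the projection that sets the first $k$ coordinates to zero, and put $\mathcal M_k(x,y)=(x,P_ky)$. Then

$$(\mathcal M_k+T)^{-1}(x,y)=\big((\mathbb I+A)^{-1}x,\ (\mathbb I+P_k)^{-1}y\big).$$

Resolvents of maximal monotone operators are everywhere defined and nonexpansive [3], so (A1) holds with $L=1$. Condition (A2) holds with $\delta_k=0$, so Corollary 2.4 applies. Condition (2) fails, since $\|\mathcal M_{k+1}-\mathcal M_k\|=1$ for every $k$.
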